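\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\X}{{\cal X}_o}
\newcommand{\e}{\epsilon}
\def\P{{\bf P}}
\numberwithin{equation}{section}

\begin{document}

\title{On the accuracy of the Viterbi alignment:\\ a proof by crossing paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Viterbi alignment is the most probable hidden path of a hidden Markov model, yet the state it selects at a given time can be very improbable. Kuljus and Lember bounded the posterior probability of that state from below. They showed that under a cluster assumption, its negative logarithm has a uniformly exponential tail in the stationary case. This article gives a short, self-contained proof. An arbitrary path trades a segment with the Viterbi path. The product of the two likelihoods loses at most a constant factor, and the Viterbi path cannot gain, so the other path loses at most that factor. The proof gives explicit constants, and the tail bound holds for every initial distribution. A simpler example of \textit{unsuccessful peeping} is also given.
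\end{abstract}

\noindent {\bf Keywords:} hidden Markov model, Viterbi alignment, classification probability, exchange argument.

\medskip\noindent {\bf AMS:} 60J10, 62M05

\section{Introduction and preliminaries}

\subsection{Notation}
Consider a Markov chain $Y=Y_1,Y_2,\ldots$ on $S=\{1,\ldots,K\}$, $K\ge2$, with initial distribution $\pi$ and an irreducible transition matrix $\mathbb P=(p_{ij})$. Conditionally on $Y$, the observations $X_1,X_2,\ldots$ are independent, and $X_j$ has density $f_{Y_j}$ with respect to a measure $\mu$ on a space ${\cal X}$. The pair $(Y,X)$ is a {\it hidden Markov model} (HMM). We abbreviate $(x_1,\ldots,x_n)$ to $x^n$, and $[k,l]$ denotes an interval of integers.

For fixed observations $x^n$, the joint likelihood of a {\it path} $y\in S^n$ is
\begin{equation}\label{lik}
p(y):=\prod_{j=1}^n\varphi_j(y),\qquad
\varphi_1(y):=\pi_{y_1}f_{y_1}(x_1),\quad
\varphi_j(y):=p_{y_{j-1}y_j}f_{y_j}(x_j)\quad (j\ge 2).
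\end{equation}
A path is {\it admissible} if $p(y)>0$. We consider only those $x^n$ for which an admissible path exists. Almost every realization of $X^n$ is of this kind.

\subsection{The Viterbi alignment and earlier work}
A {\it Viterbi alignment} is a path $v=v(x^n)$ that maximizes (\ref{lik}); ties may be broken in any way. Its {\it classification probability} at time $t$ is
$$\rho_t(x^n):=\P(Y_t=v_t|X^n=x^n)=\frac{\sum_{y:\,y_t=v_t}p(y)}{\sum_y p(y)},$$
and the sum of these probabilities over $t$ is its {\it accuracy}.

Kuljus and Lember \cite{accuracy} asked how small $\rho_t$ can be. They gave a constant lower bound for positive $\mathbb P$, and showed by an example that no such bound need exist when $\mathbb P$ has zeros. Their main general result uses the cluster assumption of Lember and Koloydenko \cite{constructive}. It bounds $\rho_t$ in terms of the distance between two runs of suitable observations, one on each side of $t$. For a stationary chain it follows that $-\ln\rho_t(X^n)$ has an exponential tail, uniformly in $t$ and $n$.

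Their proof has two parts. The data-dependent bound is taken from \cite[Proposition 4.1 and Corollary 4.1]{risks}. In the special case of positive $\mathbb P$, which is written out in \cite{accuracy}, the argument estimates the forward-backward decomposition from above and from below, and combines the two estimates with the optimality of $v$. The waiting time for a run is then controlled by building two auxiliary Markov chains and applying a lemma of Doob. Later work treats neighbouring questions, such as the forgetting of smoothing distributions \cite{forgetting} and the posterior mass of nearly optimal paths \cite{tubes}, but we know of no other proof of the bound.

\subsection{Overview of the main results}

\subsubsection{Bounds for classification probabilities}
Theorem \ref{main} below contains Lemma 2.1 and Corollaries 2.2 and 2.3 of \cite{accuracy}. Its proof rests on one observation. Suppose that a path $y$ and the Viterbi path $v$ trade their segments around $t$, producing paths $y'$ and $v'$. Apart from those at the two junctions, the factors of $p(y)p(v)$ are merely rearranged. If the junctions cost at most a constant factor $c>0$, then
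$$p(y')p(v)\ \ge\ p(y')p(v')\ \ge\ c\,p(y)p(v).$$
So every path can be diverted through $v_t$ at a cost that does not depend on the length of the segment. It remains to count the paths $y$ that give the same $y'$. No forward or backward variables are needed, and nothing between the junctions is estimated. The waiting time is handled by repeated trials, without auxiliary chains or time reversal. As a by-product, the factor $\exp[-At]$ in the non-stationary bound of \cite[Corollary 2.2]{accuracy} disappears.

The idea of enclosing $t$ between two runs comes from \cite{risks}. The other devices are classical in other settings. Switching the tails of two paths is familiar from Karlin and McGregor \cite{km}, and counting the preimages of a local modification is routine in percolation theory. The repeated-trials estimate is the textbook one \cite[Section 10.11]{williams}.

\subsubsection{Unsuccessful peeping}
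It is also shown in \cite{accuracy} that revealing one hidden state, and forcing the alignment through it, can lower the accuracy by an arbitrarily large amount. We give an example of this that needs no recursions and has only positive transitions.

\medskip\noindent
Section \ref{sec:bounds} presents the lower bounds and Section \ref{sec:peep} the example. Two short propositions are proved in the Appendix.

\section{Lower bounds for classification probabilities}\label{sec:bounds}

\subsection{Positive transitions}
When $\mathbb P$ has no zeros, it is enough to trade a single coordinate. This case is not needed for the general one. Put
$$\tau:=\min_{i,j,k,l}\frac{p_{il}\,p_{kj}}{p_{ij}\,p_{kl}}\in(0,1].$$
This is the cross-ratio that appears in Birkhoff's contraction coefficient \cite[Chapter 3]{seneta}.

\begin{proposition}\label{pos}
Let all entries of $\mathbb P$ be positive, and let $\pi$ have $K_1$ positive entries. Then
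$$\rho_1\ge\frac{\tau}{\tau+K_1-1},\qquad
\rho_t\ge\frac{\tau^2}{\tau^2+K-1}\quad(1<t<n),\qquad
\rho_n\ge\frac{\tau}{\tau+K-1}.$$
\end{proposition}
See the Appendix for the proof. The bounds in \cite{accuracy} have $\sigma_1^2$, $\sigma_1^2\sigma_2^2$, $\sigma_2^2$ in place of $\tau$, $\tau^2$, $\tau$. Here $\sigma_1$ and $\sigma_2$ are the smallest ratios of two entries in one row and in one column of $\mathbb P$, respectively. Grouping the cross-ratio by rows or by columns gives $\tau\ge\sigma_1^2\vee\sigma_2^2$. Also, reversing a stationary chain leaves $\tau$ unchanged, because the stationary probabilities cancel. Thus Proposition \ref{pos} implies Proposition 2.1 and Corollary 2.1 of \cite{accuracy}.

\subsection{General case}

\paragraph{Cluster assumption.}
For a non-empty $C\subset S$, let $G_C:=\{x: f_s(x)>0\text{ for all }s\in C\}$. The set $C$ is a {\it cluster} if $\int_{G_C}f_s\,d\mu$ is positive for $s\in C$ and zero for $s\notin C$.

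\medskip\noindent
{\bf A1:} For some cluster $C$ and some integer $r\ge1$, all entries of $R^r$ are positive, where $R:=(p_{ij})_{i,j\in C}$.

\medskip\noindent
Fix numbers $0<\e<M<\infty$ and a set $\X$ with $\mu(\X)>0$ such that for all $x\in\X$,
\begin{equation}\label{Xo}
\e<f_s(x)<M\quad(s\in C),\qquad f_s(x)=0\quad(s\notin C).
\end{equation}
This is possible because $\mu(G_C)>0$, and as $\e\downarrow0$ and $M\uparrow\infty$, the sets defined by (\ref{Xo}) exhaust $G_C$ up to a $\mu$-null set.

Call an interval $[k,k+r]$ a {\it block} if $x_k,\ldots,x_{k+r}\in\X$. The outer ends of the nearest blocks on the two sides of $t$ are
\begin{align*}
u_t&:=\max\{1\le u<t-r:\ [u,u+r]\text{ is a block}\},\\
w_t&:=\min\{t+r<w\le n:\ [w-r,w]\text{ is a block}\},
\end{align*}
with $u_t:=1$ or $w_t:=n$ when the corresponding set is empty. Finally, let $p_*$ be the smallest positive entry of $R$, and put
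$$\theta:=(p_*\e/M)^{2r}\in(0,1).$$

\begin{theorem}\label{main}
Under {\bf A1}, there are constants $a,d>0$ for which the following statements hold.
\begin{itemize}
\item[(a)] For every initial distribution, every $x^n$ and every $t\in[1,n]$,
$$\rho_t(x^n)\ge\theta^2K^{-(w_t-u_t+1)}.$$
\item[(b)] For every initial distribution, there are $\sigma(X_1,X_2,\ldots)$-measurable random variables $Z_t$, not depending on $n$, such that for all $1\le t\le n$ and $h>0$,
\begin{equation}\label{tail}
\rho_t(X^n)\ge Z_t\quad\text{a.s.},\qquad \P(-\ln Z_t>h)\le a\exp[-dh].
\end{equation}
In particular, $E[-\ln Z_t]\le a/d$.
\item[(c)] If $\pi$ is stationary and $X$ is extended to a two-sided stationary process, then (\ref{tail}) also holds with a stationary sequence of $\sigma(\{X_j\}_{j\in\mathbb Z})$-measurable random variables $Z_t$. In particular, these are identically distributed.
\end{itemize}
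\end{theorem}

\subsubsection{Data-dependent lower bound}
A block is a place where any two admissible paths can be {\it crossed}.

\begin{lemma}\label{cross}
Let $[k,k+r]\subset[1,n]$ be a block, and let $y,z$ be admissible paths. Then there is a pair of paths $(\tilde y,\tilde z)$ that equals $(y,z)$ on $[1,k]$, equals $(z,y)$ on $[k+r,n]$, and satisfies
$$p(\tilde y)p(\tilde z)\ge\theta\,p(y)p(z).$$
In particular, $\tilde y$ and $\tilde z$ are admissible.
\end{lemma}
\begin{proof}
By (\ref{Xo}), both $y$ and $z$ lie in $C$ during the block. Since $R^r$ is positive, we can join $y_k$ to $z_{k+r}$, and $z_k$ to $y_{k+r}$, by $r$ transitions of positive probability within $C$. This defines $\tilde y$ and $\tilde z$. For $j\notin[k+1,k+r]$ we have $\varphi_j(\tilde y)\varphi_j(\tilde z)=\varphi_j(y)\varphi_j(z)$. The remaining $2r$ factors are each at least $p_*\e$ in $p(\tilde y)p(\tilde z)$, and each at most $M$ in $p(y)p(z)$.
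\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Write $u=u_t$ and $w=w_t$, and let $y$ be admissible. First cross the pair $(y,v)$ at the block $[u,u+r]$; if $u=1$, simply interchange the two paths instead. Then cross the resulting pair at the block $[w-r,w]$; if $w=n$, omit this step. Denote the final pair by $(y',v')$.

The path $y'$ switches to $v$ before time $t$ and returns to $y$ only after time $t$. Thus $y'_t=v_t$, and $y'=y$ outside $[u,w]$. By the maximality of $v$ and Lemma \ref{cross},
$$p(y')p(v)\ge p(y')p(v')\ge\theta^2p(y)p(v),$$
so $p(y')\ge\theta^2p(y)$. The path $y$ is determined by $y'$ and $y_u,\ldots,y_w$, so the map $y\mapsto y'$ is at most $K^{w-u+1}$-to-one. Summing over the admissible $y$ gives
$$\theta^2\sum_y p(y)\ \le\ \sum_y p(y')\ \le\ K^{w-u+1}\sum_{z:\,z_t=v_t}p(z),$$
which is the claim.
\end{proof}

\subsubsection{Stochastic bounds}
Now let the blocks be those of the random sequence $X$, and put $L:=K+r$. Long gaps between blocks are rare.

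\begin{proposition}\label{gap}
Under {\bf A1}, there is $\lambda\in(0,1)$ such that for every initial distribution and every interval $I$ of $k$ time points,
$$\P(I\text{ contains no block})\le\lambda^{\lfloor k/L\rfloor}.$$
\end{proposition}
The proof is in the Appendix. The choice $I=[t+1,t+k]$ gives Proposition 2.2 of \cite{accuracy}.

\medskip
\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $U_t:=u_t(X^n)$ and $W_t:=\inf\{w>t+r:[w-r,w]\text{ is a block}\}$. Neither depends on $n$, and $W_t\ge w_t(X^n)$. By part (a),
$$\rho_t(X^n)\ge Z_t:=\theta^2K^{-(W_t-U_t+1)}\quad\text{a.s.}$$
If $W_t-t>k$, then $[t+1,t+k]$ contains no block. If $t-U_t>k$, then $[t-k,t-1]$ lies within the time axis and contains no block. Hence Proposition \ref{gap} gives
\begin{equation}\label{WU}
\P(W_t-U_t>2mL)\le2\lambda^m,\qquad m=0,1,2,\ldots.
\end{equation}
Now $-\ln Z_t=b+(W_t-U_t)\ln K$ with $b:=\ln(K/\theta^2)$. For $h\ge b$, taking $m=\lfloor(h-b)/(2L\ln K)\rfloor$ in (\ref{WU}) yields (\ref{tail}) with
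$$d:=\frac{\ln(1/\lambda)}{2L\ln K},\qquad a:=\frac{2e^{db}}{\lambda}.$$
For $h<b$ there is nothing to prove, since then $a\exp[-dh]>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Repeat the preceding proof on the time axis $\mathbb Z$, with $U_t:=\sup\{u\in\mathbb Z:\ u<t-r,\ [u,u+r]\text{ is a block}\}\le u_t(X^n)$. By stationarity, Proposition \ref{gap} applies to all intervals of $\mathbb Z$. Now $W_t-U_t$ is a fixed function of the shifted process $\{X_{t+j}\}_{j\in\mathbb Z}$, so the sequence $Z_t$ is stationary.
\end{proof}

\section{Unsuccessful peeping}\label{sec:peep}
{\it Peeping} at time $t_1$ means revealing $Y_{t_1}$ and replacing $v$ by the most likely path $v^{(1)}$ through the revealed state. The resulting accuracy is $\sum_t\P(Y_t=v^{(1)}_t(x^n,Y_{t_1})|X^n=x^n)$.

\paragraph{The model and observations.}
Take the stationary chain given by
$$\mathbb P=\begin{pmatrix}1/2&1/4&1/4\\ 3/8&1/2&1/8\\ 3/8&1/8&1/2\end{pmatrix},\qquad \pi=(3/7,\,2/7,\,2/7).$$
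Let the emissions be discrete, with a symbol $x$ such that $f_1(x)=f_2(x)=f_3(x)>0$, and let $x^n=(x,\ldots,x)$. The posterior law of $Y^n$ is then its prior law.

\paragraph{The two alignments.}
A path starting at $s$ has probability at most $\pi_s2^{-(n-1)}$, with equality only for the constant path. So $v$ is constantly $1$, and its accuracy is $3n/7=21n/49$. After peeping at $t_1=1$, the alignment $v^{(1)}$ is constantly $Y_1$, and its accuracy is $\sum_{t=1}^n\P(Y_t=Y_1)$. Since $\P(Y_t=Y_1)\to\sum_s\pi_s^2=17/49$, peeping adds $4n/49+o(n)$ expected errors. Thus positive transitions do not guarantee that peeping is harmless, which answers one of the questions raised in \cite[Section 1.3.3]{accuracy}.

\section{Appendix}

\subsection{Proof of Proposition \ref{pos}}
Let $\nu=2$ if $1<t<n$, and $\nu=1$ otherwise. Fix $s\ne v_t$. For an admissible $y$ with $y_t=s$, interchange the $t$-th coordinates of $y$ and $v$, obtaining $y'$ and $v'$. The initial and emission factors of $p(y)p(v)$ are only rearranged. At each of the at most $\nu$ transitions adjacent to $t$, a product $p_{ij}p_{kl}$ becomes $p_{il}p_{kj}$. Hence
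$$p(y')p(v)\ge p(y')p(v')\ge\tau^\nu p(y)p(v).$$
For fixed $s$, the map $y\mapsto y'$ is injective, and $y'_t=v_t$. Therefore $\rho_t\ge\tau^\nu\,\P(Y_t=s|X^n=x^n)$. Summing over $s\ne v_t$ gives $(K-1)\rho_t\ge\tau^\nu(1-\rho_t)$. For $t=1$, only the states with $\pi_s>0$ need be included, so $K_1$ can replace $K$. Solving for $\rho_t$ finishes the proof.\ \rule{0.5em}{0.5em}

\subsection{Proof of Proposition \ref{gap}}
From any state $s$, the chain can reach $C$ in at most $K-1$ steps, by irreducibility. By {\bf A1}, it can then make $r$ further steps within $C$. Each state of $C$ emits into $\X$ with probability at least $\e\mu(\X)>0$. So for the chain started at $s$, the interval $[1,L]$ contains no block with probability less than one. Choose $\lambda\in(0,1)$ that bounds these $K$ probabilities from above.

Take $\lfloor k/L\rfloor$ disjoint subintervals of $I$, each with $L$ points. For any one of them, condition on the hidden state at its first point and on all observations before that point. By the Markov property, the subinterval then contains no block with probability at most $\lambda$. Multiplying these bounds from left to right proves the claim.\ \rule{0.5em}{0.5em}

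\end{document}
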